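# Optimal Safety Radius of Hierarchical Clustering in the *p*-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the matrix $\mathbf D$ of a fully resolved ultrametric tree $\mathbf T$ with $n$ leaves is observed with errors, as $\Delta=\mathbf D+\mathbf E$. Gascuel and McKenzie (2004) proved that the usual agglomerative algorithms recover the structure of $\mathbf T$ whenever $\|\mathbf E\|_\infty$ is smaller than the shortest internal edge, and that this safety radius is optimal.

In this paper we extend their theorem to every $p$-norm, by adding to average linkage a penalty that depends on the cluster sizes. If $\mathbf E$ is the sum of a term with $\infty$-norm at most $\eta$ and a term with $p$-norm at most a known $t$, it suffices that each internal edge be longer than $\eta+t(|A||B|)^{-1/p}$, where $A$ and $B$ are the clusters joined just below it. The earlier theorem is the case $t=0$. When the size of the errors is unknown, we give for each fixed finite $p$ a polynomial-time algorithm with safety radius $2^{1/p-1}\rho_p(\mathbf T)$, where $\rho_p(\mathbf T)$ is the distance from $\mathbf D$ to the nearest ultrametric with another structure. No larger constant is possible for all $n$. For the usual algorithms the constant is $O(n^{-1/p})$, while least squares attains the optimal constant for $p=2$. Finally, for independent Gaussian errors of known variance, the penalized algorithm comes within a factor $1.21$ of the smallest value of $\rho_2$ that asymptotically guarantees recovery.

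## 1 Introduction

Consider $n$ objects related by a fully resolved ultrametric tree $\mathbf T$, whose path lengths form the matrix $\mathbf D=[d_{ij}]$. The data are a matrix $\Delta=[\delta_{ij}]=\mathbf D+\mathbf E$, and the task is to find the clusters of $\mathbf T$. Agglomerative methods do this by repeatedly joining the two closest clusters. Optimization methods look for an ultrametric close to $\Delta$ in some $p$-norm. The exact problem is NP-hard for $p=1,2$ (Křivánek and Morávek 1986), and approximation algorithms have been developed for it (Ailon and Charikar 2011; Cohen-Addad et al. 2021).

Both kinds of method can be compared through the safety radius of Atteson (1999), the size of error below which recovery is certain. Gascuel and McKenzie (2004) settled the ultrametric case for the $\infty$-norm. Their main theorem states that single linkage, complete linkage, WPGMA, UPGMA, and every other method that reduces the matrix by convex combinations, succeed when $\|\mathbf E\|_\infty<l^*$, where $l^*$ is the length of the shortest internal edge. They showed that this radius cannot be enlarged, and that the radius of least squares vanishes as $n$ grows.

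Later work has relaxed the hypothesis in several ways. Balcan et al. (2008) and Dreveton et al. (2025) studied the recovery of clusters whose internal dissimilarities are smaller, entry by entry, than the dissimilarities to outside objects. Gascuel and Steel (2016) introduced a safety radius for Gaussian errors, which Yoshida et al. (2022) studied for UPGMA. For the Euclidean norm, Eickmeyer et al. (2008) computed the radius of Neighbor Joining on additive trees with five leaves, and Davidson and Sullivant (2014) compared UPGMA with least squares near an unresolved tree. We know of no earlier determination of the optimal radius for ultrametric trees in a finite $p$-norm.

A condition on $l^*$ treats all edges alike, although the distance between two clusters $A$ and $B$ is measured $|A||B|$ times. We show how to use this redundancy. Our first result (Theorem 2) contains the theorem of Gascuel and McKenzie. It tolerates in addition a second error term, bounded by a known $t$ in the $p$-norm, at a cost of only $t(|A||B|)^{-1/p}$ in the length of the edge above $A\cup B$. Our main result (Theorem 3) needs no knowledge of the errors. For each fixed $1\le p<\infty$, it recovers the structure of $\mathbf T$ in polynomial time whenever

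$$\|\mathbf E\|_p<2^{1/p-1}\rho_p(\mathbf T).$$

Here $\rho_p$ is a size-weighted version of $l^*$, with $\rho_\infty=l^*$. The constant is the largest that can hold for all $n$. For $p=1$ the radius is the largest possible on every tree, among algorithms that are correct on error-free data, and is twice what exact minimization of the 1-norm guarantees.

We begin with notation (Section 2) and with upper bounds on the radius (Section 3). We then describe the penalized algorithms and prove the main theorem (Section 4). The usual agglomerative algorithms (Section 5), least squares (Section 6) and Gaussian errors (Section 7) are examined next, and we close with a discussion (Section 8).

## 2 Notation and Definitions

Throughout, $n\ge3$. Matrices are symmetric and are treated as vectors indexed by the unordered pairs of distinct objects. Norms and the inner product $\langle\cdot,\cdot\rangle$ refer to these vectors. We write $1/p+1/q=1$, and $\mathbf M^+,\mathbf M^-$ for the positive and negative parts of $\mathbf M$. A matrix $\mathbf U$ is ultrametric if $u_{ij}\le\max(u_{ik},u_{jk})$ for all distinct $i,j,k$. The entries of $\Delta$ are positive, except in Section 7. Running times count comparisons, arithmetic operations and powers at unit cost.

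The tree $\mathbf T$ is rooted and binary, with positive edge lengths. The *cluster* of a vertex is the set of leaves below it, and the *structure* of $\mathbf T$ is its set of clusters. Two clusters are *neighbors* if their vertices have the same parent. For disjoint clusters $X,Y$, all entries of $\mathbf D$ between $X$ and $Y$ have a common value $d_{XY}$.

Let $v$ be an internal vertex whose children have clusters $A$ and $B$. Its *block* $P_v$ is the set of pairs with one member in $A$ and the other in $B$. We put $N_v=|A||B|$ and $h_v=d_{AB}$. The blocks partition the set of all pairs. A matrix *has the structure of* $\mathbf T$ if it is constant on each block and its values increase strictly toward the root.

An internal edge $e=(v,w)$ joins an internal vertex $v$ to its parent $w$. Its length is $l(e)=l(v)=(h_w-h_v)/2$. Define

$$\mathbf f_e=\frac{\mathbf 1_{P_w}}{N_w}-\frac{\mathbf 1_{P_v}}{N_v},\qquad g_e(\mathbf M)=\langle\mathbf f_e,\mathbf M\rangle,\qquad \mu_e=\frac1{\|\mathbf f_e\|_q}=\frac{1}{\big\|(N_v^{-1/p},N_w^{-1/p})\big\|_q}.$$

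Thus $g_e(\mathbf M)$ is the mean of $\mathbf M$ on $P_w$ minus its mean on $P_v$, and $g_e(\mathbf D)=2l(e)$. The quantity that replaces $l^*$ is

$$\rho_p=\rho_p(\mathbf T)=\min_e\,2\,l(e)\,\mu_e ,$$

the minimum being over internal edges. For $p=1$, $2$ and $\infty$, the weight $\mu_e$ equals $\min(N_v,N_w)$, $\sqrt{N_vN_w/(N_v+N_w)}$ and $1/2$, respectively. In particular $\rho_\infty=l^*$.

We shall use three elementary facts. Hölder's inequality gives

$$\mu_e\,|g_e(\mathbf M)|\le\|\mathbf M\|_p .\tag{1}$$

Since $\mu_e\le N_v^{1/p}$, every non-root internal vertex satisfies

$$\rho_p\le 2\,l(v)\,N_v^{1/p}.\tag{2}$$

Finally, the mean $\bar m$ of $\mathbf M$ over any set of $N$ pairs satisfies

$$-\|\mathbf M^-\|_p\,N^{-1/p}\le\bar m\le\|\mathbf M^+\|_p\,N^{-1/p}.\tag{3}$$

The *relative safety radius* $r_p$ of an algorithm, on $n$ objects, is the largest $c$ such that the algorithm returns the structure of $\mathbf T$ for all $\mathbf T$ and $\mathbf E$ with $\|\mathbf E\|_p<c\,\rho_p(\mathbf T)$. The theorem of Gascuel and McKenzie says that the usual algorithms have $r_\infty=1$. An algorithm is *consistent* if it is correct whenever $\mathbf E=0$.

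Several examples below join a few clusters at values near a constant $H$. Each of these clusters carries a fixed resolved subtree, which is the same in all the matrices being compared. We take $H$ and the edges of these subtrees so large that all entries are positive, and that edges inside or immediately above these clusters play no part in any minimum.

## 3 Optimal Safety Radius in the *p*-Norms

We first show that the numbers $g_e$ identify the structure of an ultrametric. The proof rests on the following observation, which will be used again in Section 4.

(∗) *Let the cluster of a vertex $z$ be partitioned into at least two classes, and let $v$ be a lowest vertex, at or below $z$, whose cluster meets more than one class. Then every pair in $P_v$ joins two different classes.*

Indeed, each child cluster of $v$ lies in a single class, and these two classes differ.

**Lemma 1** *An ultrametric $\mathbf U$ has the structure of $\mathbf T$ if and only if $g_e(\mathbf U)>0$ for every internal edge $e$ of $\mathbf T$.*

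*Proof.* Necessity is clear. For sufficiency, let $z$ be an internal vertex with cluster $C$, and let $h$ be the largest entry of $\mathbf U$ within $C$. By the ultrametric inequality, "$i=j$ or $u_{ij}<h$" is an equivalence relation on $C$, and it has at least two classes. Take $v$ as in (∗), so that $\mathbf U$ equals $h$ on $P_v$. If $v\ne z$, the block of the parent $w$ of $v$ lies within $C$, and so $g_{(v,w)}(\mathbf U)\le0$. Hence $v=z$. Thus $\mathbf U$ is constant on every block, and the hypothesis says that its values increase strictly toward the root. □

**Theorem 1** *Let $1\le p\le\infty$.*

*(a) The smallest value of $\|\mathbf U-\mathbf D\|_p$, over ultrametrics $\mathbf U$ that do not have the structure of $\mathbf T$, is $\rho_p(\mathbf T)$. No consistent algorithm has a safety radius larger than $\rho_p(\mathbf T)$ on any tree $\mathbf T$.*

*(b) If $p<\infty$, every algorithm has $r_p\le 2^{1/p-1}+(2n-4)^{-1/p}$.*

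*Proof.* (a) If $\mathbf U$ does not have the structure of $\mathbf T$, Lemma 1 gives an edge with $g_e(\mathbf U)\le0$. By (1), $\|\mathbf D-\mathbf U\|_p\ge\mu_eg_e(\mathbf D)\ge\rho_p$.

Conversely, let $e=(v,w)$ attain the minimum defining $\rho_p$. Equality holds in (1) for some $\mathbf Z$ with $\|\mathbf Z\|_p=1$ that is a nonpositive constant on $P_v$, a nonnegative constant on $P_w$, and zero elsewhere. Put $\mathbf U=\mathbf D-\rho_p\mathbf Z$. Then $g_e(\mathbf U)=0$, and by (1), $g_{e'}(\mathbf U)\ge0$ for every other internal edge $e'$. So $\mathbf U$ is a positive ultrametric at distance $\rho_p$ from $\mathbf D$. In it, the child clusters $A,B$ of $v$ and the neighbor $C$ of $A\cup B$ are mutually equidistant. Arbitrarily close to $\mathbf U$ are matrices of resolved trees that group $A$ with $C$. On these a consistent algorithm does not return the structure of $\mathbf T$.

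(b) Take two leaves $i,j$ and a cluster $C$ of $m=n-2$ leaves, and put $\gamma=(2m)^{-1/p}$. Write $[a,b,c]$ for the matrix with value $H+a$ between $i$ and $j$, value $H+b$ between $i$ and $C$, and value $H+c$ between $j$ and $C$. For $s>0$ define

$$\mathbf D_s=[-s,0,0],\qquad \mathbf D'=[\gamma,-\gamma,\gamma].\tag{4}$$

The tree $\mathbf T_s$ of $\mathbf D_s$ groups $i$ with $j$. Its critical edge has length $s/2$ and block sizes $1$ and $2m$, so $\rho_p(\mathbf T_s)=s/\|(1,\gamma)\|_q\ge s/(1+\gamma)$. The tree $\mathbf T'$ of $\mathbf D'$ groups $i$ with $C$. Its critical edge has length $\gamma$ and block sizes $m$ and $m+1$, so $\rho_p(\mathbf T')\ge2\gamma\,2^{-1/q}m^{1/p}=1$.

For $s=1+\gamma$ both trees have $\rho_p\ge1$, and

$$\|\mathbf D'-\mathbf D_s\|_p=\big((1+2\gamma)^p+1\big)^{1/p}\le2^{1/p}+2\gamma .$$

The midpoint of the two matrices is within $2^{1/p-1}+\gamma$ of each, and any algorithm is wrong there for one of the two trees. □

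For $p=\infty$, part (a) is the upper bound of Gascuel and McKenzie (2004, Theorem 1). For finite $p$, the best constant valid for all $n$ is therefore at most

$$c_p=2^{1/p-1}=2^{-1/q}.$$

The fact that $c_p\to1/2$ as $p\to\infty$ does not conflict with $r_\infty=1$, since the last term in (b) is small only when $\log n$ is large compared with $p$.

## 4 Penalized Agglomerative Algorithms

### 4.1 A Class of Penalized Algorithms

For $t\ge0$, the procedure $\mathcal A(p,t)$ starts from $\Delta$ and the $n$ singletons, and repeats two steps until one cluster remains.

1. Choose two current clusters $X,Y$ with the smallest *key*
$$k_{XY}=\delta_{XY}+t\,(|X||Y|)^{-1/p}.$$
2. Replace them by $X\cup Y$. For every other cluster $Z$, set $\delta_{X\cup Y,Z}=\lambda\delta_{XZ}+(1-\lambda)\delta_{YZ}$, with $\lambda=|X|/(|X|+|Y|)$.

Thus $\delta_{XY}$ is always the mean of $\Delta$ between $X$ and $Y$. For $t=0$ or $p=\infty$ the procedure is UPGMA. Otherwise it postpones joins that rest on few measurements. In view of (3), the key acts as an upper confidence bound on the true distance, a device familiar from sequential decision problems (Auer et al. 2002). A run creates $O(n^2)$ keys, so with a heap it takes $O(n^2\log n)$ operations.

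### 4.2 Errors of Known Size

The next lemma refines Lemma 1 of Gascuel and McKenzie (2004). The point is that each pair of neighbors need only be compared with the length of its own edge.

**Lemma 2** *Suppose that there are at least three current clusters, all of them clusters of $\mathbf T$. Suppose also that, for some $\eta$,*

*(a) $k_{XY}\ge d_{XY}-\eta$ whenever $X,Y$ are current and are not neighbors;*

*(b) $k_{AB}<h_v+2l(v)-\eta$ whenever $A,B$ are current neighbors with parent $v$.*

*Then every pair with the smallest key is a pair of neighbors.*

*Proof.* Let $X,Y$ be current clusters that are not neighbors, and let $w$ be their least common ancestor. One child of $w$ has a cluster that strictly contains $X$ or $Y$, and this cluster is a union of at least two current clusters. Take a lowest vertex $v$ with the latter property, at or below that child. The child clusters $A,B$ of $v$ are then current, and the parent of $v$ is at or below $w$. Hence $h_v+2l(v)\le h_w=d_{XY}$, and $k_{AB}<d_{XY}-\eta\le k_{XY}$. □

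**Theorem 2** *Let $1\le p\le\infty$ and $\mathbf E=\mathbf E_0+\mathbf E_1$, where $\|\mathbf E_0\|_\infty\le\eta$ and $\|\mathbf E_1^-\|_p\le t$. If*

$$l(v)>\eta+\tfrac12\big(t+\|\mathbf E_1^+\|_p\big)N_v^{-1/p}$$

*for every non-root internal vertex $v$, then $\mathcal A(p,t)$ returns the structure of $\mathbf T$. In particular, it does so if $\|\mathbf E_1\|_p\le t$ and $l(v)>\eta+tN_v^{-1/p}$ for all such $v$.*

*Proof.* Assume inductively that all current clusters belong to $\mathbf T$. By (3), every current pair has $k_{XY}\ge d_{XY}-\eta$. For current neighbors with a non-root parent $v$, (3) gives

$$k_{AB}\le h_v+\eta+\big(\|\mathbf E_1^+\|_p+t\big)N_v^{-1/p}<h_v+2l(v)-\eta .$$

By Lemma 2, neighbors are joined as long as three clusters remain. The last join is forced. □

When $t=0$ and $\mathbf E_1=0$, the proof uses only that $\delta_{XY}$ is a convex combination of the entries between $X$ and $Y$. It then applies to every choice of $\lambda\in[0,1]$, and gives the theorem of Gascuel and McKenzie in full. Note that $\eta$ need not be known.

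For finite $p$, the term $tN_v^{-1/p}$ cannot be multiplied by a constant smaller than 1, whatever the algorithm. To see this, take a leaf $x$ and clusters $Y,Z$ of $m$ leaves each. Consider the two trees in which $(d_{xY},d_{xZ},d_{YZ})$ equals

$$(H-2m^{-1/p},\,H,\,H)\qquad\text{and}\qquad(H+2m^{-2/p},\,H+2m^{-2/p},\,H).$$

Their structures differ, and both have $\min_v l(v)N_v^{1/p}=1$. Their matrices are at distance at most $2+4m^{-1/p}$. The midpoint is thus within $t=1+2m^{-1/p}$ of both, and $t\to1$ as $m\to\infty$.

### 4.3 Safety Radius

We now remove the assumption that $t$ is known. The procedure will be run for several values of $t$, and one of the resulting structures must then be chosen. Two lemmas prepare for the main theorem. The first provides a linear test that decides between any two structures, up to the optimal radius.

**Lemma 3** *Given $p$ and two different resolved structures $S,S'$, one can compute in $O(n^2)$ operations a matrix $\mathbf f$ with the following property. Whenever $\|\mathbf E\|_p<c_p\rho_p(\mathbf T)$, we have $\langle\mathbf f,\Delta\rangle>0$ if $\mathbf T$ has structure $S$, and $\langle\mathbf f,\Delta\rangle<0$ if $\mathbf T$ has structure $S'$.*

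*Proof.* Descending from the roots, find a cluster $C$ common to $S$ and $S'$ that they split differently. Let $z$ and $z'$ be its vertices in $S$ and $S'$. Apply (∗) in $S$, with the two child clusters of $z'$ as classes. This gives a vertex $v$ with $P_v\subseteq P_{z'}$, and $v\ne z$ because the splits differ. Symmetrically, $S'$ has a vertex $v'$ strictly below $z'$ with $P_{v'}\subseteq P_z$.

Let $e=(v,w)$ and $e'=(v',w')$ be the edges above these vertices, with weights $\mu,\mu'$. Write $V,W,V',W'$ for the blocks of $v,w,v',w'$, and put

$$\pi=\frac{|V'\cap W|}{|W|},\qquad\pi'=\frac{|V\cap W'|}{|W'|}.$$

Since $V'\subseteq P_z$, the set $V'$ is disjoint from $V$. It is contained in $W$ if $w=z$, and is disjoint from $W$ otherwise. Moreover $V'\ne P_z$, because the pairs in $V'$ do not cover all of $C$. Hence $\pi<1$. The symmetric statements hold for $V$, $W'$ and $\pi'$. Define

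$$\beta=\max(\mu-\pi'\mu',0),\qquad\beta'=\max(\mu'-\pi\mu,0),\qquad\mathbf f=\beta\,\mathbf f_e-\beta'\,\mathbf f_{e'}.$$

As $\pi\pi'<1$, the numbers $\beta,\beta'$ are not both zero. Exchanging $S$ and $S'$ changes the sign of $\mathbf f$, so we may assume that $\mathbf T$ has structure $S$.

On $V'$ the matrix $\mathbf D$ equals $h_z$. On $W'$ it is at most $h_z$, and on $V\cap W'$ it equals $h_v$. Therefore

$$g_{e'}(\mathbf D)\le-\pi'(h_z-h_v)\le-\pi'g_e(\mathbf D).$$

Writing $\kappa=(\beta+\pi'\beta')/\mu$, we obtain

$$\langle\mathbf f,\mathbf D\rangle\ge(\beta+\pi'\beta')\,g_e(\mathbf D)\ge\kappa\,\rho_p .\tag{5}$$

We claim that $\kappa>0$ and $\|\mathbf f\|_q\le2^{1/q}\kappa$.

If $\beta'=0$, then $\|\mathbf f\|_q=\beta/\mu=\kappa>0$. If $\beta=0$, then $\mu\le\pi'\mu'$, and $0<\|\mathbf f\|_q=\beta'/\mu'\le\pi'\beta'/\mu=\kappa$.

If both are positive, then $\beta+\pi'\beta'=(1-\pi\pi')\mu$ and $\beta'+\pi\beta=(1-\pi\pi')\mu'$, so $\kappa=1-\pi\pi'>0$. On $V$ we have $\mathbf f_e=-1/|V|$ and $\mathbf f_{e'}=\pi'/|V|$, so $\mathbf f=\kappa\mu\,\mathbf f_e$ there. Likewise $\mathbf f=-\kappa\mu'\,\mathbf f_{e'}$ on $V'$. Elsewhere $\mathbf f_e$ and $\mathbf f_{e'}$ are both nonnegative, while $\beta\le\kappa\mu$ and $\beta'\le\kappa\mu'$. Thus, entry by entry,

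$$|\mathbf f|\le\kappa\max\big(\mu|\mathbf f_e|,\ \mu'|\mathbf f_{e'}|\big).$$

Both matrices in the maximum have $q$-norm 1, and the claim follows.

By (5) and Hölder's inequality, $\langle\mathbf f,\Delta\rangle\ge\kappa\big(\rho_p-2^{1/q}\|\mathbf E\|_p\big)>0$. □

The second lemma is needed only very near the boundary of the safety region. A *correction* adds $\pm t(|X||Y|)^{-1/p}$ to one current entry $\delta_{XY}$ just before a selection step. There are $O(n^3)$ choices for the step, the pair and the sign. Hence there are $O(n^6)$ ways to run $\mathcal A(p,t)$ with at most two corrections.

**Lemma 4** *Let $p<\infty$, $2t\le\rho_p$ and $\|\mathbf E\|_p^p<3t^p$. Then some run of $\mathcal A(p,t)$ with at most two corrections returns the structure of $\mathbf T$.*

*Proof.* We describe such a run. While all current clusters belong to $\mathbf T$, let

$$\Phi=\sum_{\{X,Y\}}|X||Y|\,|\delta_{XY}-d_{XY}|^p ,$$

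the sum being over current pairs. Initially $\Phi<3t^p$.

If some term is at least $t^p$, correct the corresponding entry toward $d_{XY}$. The term changes from $a^p$ to $(a-t)^p\le a^p-t^p$, for some $a\ge t$. So $\Phi$ decreases by at least $t^p$.

If no term is that large, then $d_{XY}<k_{XY}<d_{XY}+2t(|X||Y|)^{-1/p}$ for all current pairs. By (2), Lemma 2 applies with $\eta=0$, and neighbors $A,B$ are joined. For any other cluster $Z$ we have $d_{AZ}=d_{BZ}$, so by convexity the new term for $\{A\cup B,Z\}$ is at most the sum of the two terms it replaces. Thus a join does not increase $\Phi$.

Since $\Phi\ge0$, at most two corrections are made. □

We can now prove the main theorem.

**Theorem 3** *Fix $1\le p<\infty$, and let $\mathbf T$ be any fully resolved ultrametric tree.*

*(a) There is an algorithm which, given only $\Delta$ and $\theta\in(0,1)$, uses $O(\theta^{-1}n^2\log n\,\log(n/\theta))$ operations and returns the structure of $\mathbf T$ whenever*
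$$\|\mathbf E\|_p\le(1-\theta)\,2^{1/p-1}\rho_p(\mathbf T).$$

*(b) There is an algorithm which, given only $\Delta$, uses a number of operations polynomial in $n$ and returns the structure of $\mathbf T$ whenever*
$$\|\mathbf E\|_p<2^{1/p-1}\rho_p(\mathbf T).$$

*The constant $2^{1/p-1}$ cannot be replaced by a larger one that is independent of $n$. For $p=1$, no consistent algorithm has a larger safety radius than that of (b) on any tree.*

*Proof.* The last two assertions follow from Theorem 1.

Both algorithms build a list of structures. They then scan it, testing the structure retained so far against each different one by Lemma 3, and retaining the winner. The structure of $\mathbf T$ wins every test in which it takes part. So it suffices to show that it is in the list.

Let $u_{ij}$ be the minimum, over all paths of objects from $i$ to $j$, of the largest entry of $\Delta$ along the path. This is the single-linkage ultrametric $\mathbf U$, which is obtained in $O(n^2)$ operations from a minimum spanning tree (Gower and Ross 1969). If $\mathbf U$ is fully resolved, put its structure in the list. Let $s=\|\Delta-\mathbf U\|_p$. We may assume that $\mathbf U$ does not have the structure of $\mathbf T$.

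Every path from $i$ to $j$ contains a step whose value in $\mathbf D$ is at least $d_{ij}$. This gives the standard bound $d_{ij}-\|\mathbf E\|_\infty\le u_{ij}\le\delta_{ij}$ (compare Chepoi and Fichet 2000), so $0\le\delta_{ij}-u_{ij}\le2\|\mathbf E\|_\infty$. Together with Theorem 1(a), we obtain

$$s\le n^2\|\mathbf E\|_p,\qquad\rho_p\le s+\|\mathbf E\|_p.\tag{6}$$

(a) By (6), $\theta\rho_p\le s\le n^2\rho_p$. Put

$$t_k=\frac{\theta s}{2n^2}\,(1+\theta/2)^k,\qquad k=0,1,2,\dots,$$

and add to the list the output of $\mathcal A(p,t_k)$ for each $t_k\le s/\theta$. (No run is made if $s=0$.) There are $O(\theta^{-1}\log(n/\theta))$ runs, which gives the stated time.

Let $a=\|\mathbf E^-\|_p$ and $b=\|\mathbf E^+\|_p$. Since $a^p+b^p=\|\mathbf E\|_p^p$, we have

$$a+b\le2^{1/q}\|\mathbf E\|_p\le(1-\theta)\rho_p .$$

Let $t$ be the first $t_k$ that is at least $a$. Either $t=t_0\le\theta\rho_p/2$, or $t<(1+\theta/2)a$. In both cases $t\le a+\theta\rho_p/2$, and hence $t+b<\rho_p$. In particular $t\le s/\theta$, so this value is tried. By (2), Theorem 2 applies with $\eta=0$ and $\mathbf E_1=\mathbf E$, and this run returns the structure of $\mathbf T$.

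(b) Write $R=\|\mathbf E\|_p$. We have $R>0$, since otherwise $\mathbf U=\mathbf D$. Any $t$ with $3^{-1/p}R<t\le2^{-1/p}R$ satisfies the hypotheses of Lemma 4. If $0<R_0\le R\le R_1$, such a value is among the numbers

$$t=2^{-1/p}R_0\,(3/2)^{k/p}\le 2^{-1/p}R_1,\qquad k=0,1,2,\dots$$

For each of them, we add to the list the outputs of all runs with at most two corrections. It remains to supply polynomially many intervals $[R_0,R_1]$, each with $R_1/R_0=O(n^2)$, one of which contains $R$.

For $p>1$ we have $c_p<1$, and (6) gives $s/n^2\le R\le s/(1-c_p)$. One interval suffices.

For $p=1$, move each value $h_v$ to the nearest point of the interval spanned by the entries of $\Delta$ on $P_v$. If this moves $\mathbf D$ by $x$ in the 1-norm, it lowers $R$ by exactly $x$. By (1), it lowers each $\mu_eg_e(\mathbf D)$ by at most $x$. The new matrix therefore belongs to a tree with the same structure, and still satisfies $R<\rho_1$. We use it in place of $\mathbf D$.

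Now let $\zeta$ be the largest difference between two entries of $\Delta$ in a common block. Then $\zeta\le R\le n^2\zeta$, and $R>0$ as before. So it suffices to use the $O(n^4)$ intervals $[\zeta,n^2\zeta]$, where $\zeta$ ranges over the positive differences between entries of $\Delta$. □

Because $\|\mathbf E\|_\infty\le\|\mathbf E\|_p$, the theorem of Gascuel and McKenzie gives the radius $l^*$ in every $p$-norm. Since $\mu_e\ge2^{-1/q}\min(N_v,N_w)^{1/p}$, the radius in Theorem 3(b) is at least

$$2^{2/p-1}\min_e\,l(e)\min(N_v,N_w)^{1/p}.$$

For $p\le2$ this is at least $l^*$ on every tree. For any finite $p$, it can exceed $l^*$ by a factor of order $n^{2/p}$, as happens in a balanced tree whose only short edge is next to the root.

## 5 The Usual Agglomerative Algorithms

One may ask whether the penalty is needed, or whether a single algorithm could be good in all norms. The following theorem answers both questions.

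**Theorem 4** *For $1\le p<\infty$, every algorithm satisfies*

$$r_p\,r_\infty\le3\,(2n-4)^{-1/p}.$$

*In particular, single linkage, complete linkage, WPGMA and UPGMA have $r_p\le3(2n-4)^{-1/p}$.*

*Proof.* We may assume $r_\infty>0$. The algorithm is then consistent, so $r_\infty\le1$. Use the trees of (4) with $s>2\gamma/r_\infty$, and let $\Delta=[-s,-\gamma,\gamma]$. Then

$$\|\Delta-\mathbf D_s\|_\infty=\gamma<r_\infty\,s/2=r_\infty\,\rho_\infty(\mathbf T_s),$$

so the algorithm returns the structure of $\mathbf T_s$ and not that of $\mathbf T'$. But $\|\Delta-\mathbf D'\|_p=s+\gamma$ and $\rho_p(\mathbf T')\ge1$. Hence $r_p\le s+\gamma$. Letting $s$ decrease to $2\gamma/r_\infty$ gives $r_pr_\infty\le(2+r_\infty)\gamma\le3\gamma$. The four named algorithms have $r_\infty=1$. □

The usual algorithms thus fall short of the optimal relative radius by a factor of order at least $n^{1/p}$. The same bound shows that, for large $n$, the algorithms of Theorem 3 cannot also keep the radius $l^*$ in the $\infty$-norm. Theorem 2 handles both kinds of error at once because it is given $t$.

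## 6 Safety Radius of Least-Squares Fitting

Least squares has a vanishing radius in the $\infty$-norm. In its own norm, however, it attains the optimal constant.

**Theorem 5** *If $\|\mathbf E\|_2<\rho_2(\mathbf T)/\sqrt2$, then the ultrametric closest to $\Delta$ in the 2-norm is unique and has the structure of $\mathbf T$.*

*Proof.* Let $\mathbf M$ be obtained by averaging $\Delta$ over each block of $\mathbf T$. This is the orthogonal projection onto the matrices that are constant on blocks. Put $x=\|\mathbf M-\mathbf D\|_2$ and $y=\|\Delta-\mathbf M\|_2$. Then $x^2+y^2=\|\mathbf E\|_2^2$, so $x+y<\rho_2$. By (1), every internal edge satisfies

$$\mu_eg_e(\Delta)=\mu_eg_e(\mathbf M)\ge\rho_2-x>y .$$

Hence $\mathbf M$ is an ultrametric with the structure of $\mathbf T$, and it is strictly closer to $\Delta$ than any other such matrix. If an ultrametric $\mathbf U$ does not have this structure, Lemma 1 gives an edge with $g_e(\mathbf U)\le0$. Then $\|\Delta-\mathbf U\|_2\ge\mu_eg_e(\Delta)>y$. □

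Theorems 4 and 5 together give $r_\infty\le3/\sqrt{n-2}$ for least squares. This is the rate in the example of Gascuel and McKenzie (2004, Theorem 4). It is now seen to apply to every method whose $r_2$ stays bounded away from zero.

For general $p$, Theorem 1(a) and the triangle inequality show that an $a$-approximation to the closest ultrametric has $r_p\ge1/(1+a)$. For $p=1$ and $n\ge4$, even exact minimization guarantees no more than $1/2$. Indeed, let $v$ join the clusters $\{i,j\}$ and $\{k\}$, and let its parent be the root $w$. Put $g=h_w-h_v$, so that $\rho_1=2g$, and raise the single entry $\delta_{ik}$ by $g$. Every matrix with the structure of $\mathbf T$ is at distance at least $g$ from $\Delta$. The unresolved ultrametric obtained by raising $h_v$ to $h_w$ is at distance exactly $g$. So a best fit need not have the structure of $\mathbf T$, although $\|\mathbf E\|_1=\rho_1/2$.

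## 7 Gaussian Errors

Let $\mathbf G$ have independent $N(0,\sigma^2)$ entries, as in Gascuel and Steel (2016). Then $\|\mathbf G\|_\infty=(2+o(1))\sigma\sqrt{\ln n}$ in probability, so the theorem of Gascuel and McKenzie asks that every internal edge be this long. The penalized algorithm needs less on every edge, and much less between large clusters. Our lower bound follows Gascuel and Steel in analyzing maximum likelihood over a finite family of trees, but uses a different family.

**Theorem 6** *(a) Let $\mathbf E=\mathbf E_0+\mathbf G$, where $\|\mathbf E_0\|_\infty\le\eta$ and $\mathbf E_0$ may depend on $\mathbf G$. For $0<\alpha<1$, put $t=\sigma\sqrt{2\ln(4n^2/\alpha)}$ and $u=\sigma\sqrt{2\ln(2n/\alpha)}$. If*

$$l(v)>\eta+\frac{t+u}{2\sqrt{N_v}}$$

*for every non-root internal vertex $v$, then $\mathcal A(2,t)$ returns the structure of $\mathbf T$ with probability at least $1-\alpha$.*

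*In particular, if $\mathbf E=\mathbf G$, $\sigma$ is known and $\kappa>2+\sqrt2$ is fixed, then trees with $\rho_2\ge\kappa\sigma\sqrt{\ln n}$ are recovered with probability tending to 1.*

*(b) If $\mathbf E=\mathbf G$ and $0<\kappa<2\sqrt2$, then for every algorithm there is a sequence of trees, with $n\to\infty$ and $\rho_2\ge\kappa\sigma\sqrt{\ln n}$, on which its probability of success tends to 0.*

*Proof.* (a) For disjoint clusters $X,Y$ of $\mathbf T$, the mean of $\mathbf G$ between them, multiplied by $\sqrt{|X||Y|}$, is $N(0,\sigma^2)$. There are fewer than $2n^2$ such pairs, and fewer than $n$ pairs of neighbors. Use the bound $\Pr(N(0,\sigma^2)>x)\le e^{-x^2/(2\sigma^2)}$. With probability at least $1-\alpha$, all these variables are at least $-t$, and those of neighbors are at most $u$. On this event Lemma 2 applies at each step, as in Theorem 2. For the last assertion, take $\alpha=1/\ln n$ and use (2).

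(b) Take $\sigma=1$ and a large constant $m$. Let $K$ be a power of two, and put $n=Km+K/2$, $L=\kappa\sqrt{\ln n}$ and $s=L(1+5/\sqrt m)$. The objects are $K$ clusters $C_1,\dots,C_K$ of size $m$, together with $K/2$ extra leaves.

For an injection $\varphi$ from the extra leaves to $\{1,\dots,K\}$, define $\mathbf T_\varphi$ as follows. Each extra leaf $x$ is joined to $C_{\varphi(x)}$ at the value $H-s/\sqrt m$. The $K$ resulting groups are joined by a fixed complete binary tree, whose vertices at level $j=1,\dots,\log_2K$ have the value $H-8L2^{-j}/m$. Different injections give different structures.

We check that $\rho_2(\mathbf T_\varphi)\ge L$, using $1/\mu_e\le N_v^{-1/2}+N_w^{-1/2}$. An edge from level $j$ to level $j+1$ has $2l(e)=4L2^{-j}/m$ and $1/\mu_e\le3\cdot2^{-j}/m$. The edge above the junction of $x$ and $C_{\varphi(x)}$ has $2l(e)=L(m^{-1/2}+m^{-1})$ and $1/\mu_e\le m^{-1/2}+m^{-1}$. In both cases $2l(e)\mu_e\ge L$.

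Now move a leaf $x$ from $a=\varphi(x)$ to an unoccupied index $b$. Only the distances from $x$ change. In either tree, the squared deviations from $H$ of the distances from $x$ to leaves outside its own group sum to at most

$$\sum_{j\ge1}2^{j-1}(m+1)\,(8L2^{-j}/m)^2\le64L^2/m .$$

The change in the matrix is therefore

$$\mathbf F=\frac s{\sqrt m}\big(\mathbf 1_{\{x\}\times C_a}-\mathbf 1_{\{x\}\times C_b}\big)+\mathbf F_1,\qquad\|\mathbf F_1\|_2\le\frac{16L}{\sqrt m}.$$

Let the data come from $\mathbf T_\varphi$. The variables $Z_{xc}=m^{-1/2}\sum_{y\in C_c}G_{xy}$ are independent standard normals. The log-likelihood ratio in favor of the move is

$$\Lambda=\langle\mathbf G,\mathbf F\rangle-\tfrac12\|\mathbf F\|_2^2=s(Z_{xa}-Z_{xb})+\langle\mathbf G,\mathbf F_1\rangle-\tfrac12\|\mathbf F\|_2^2 .$$

There are fewer than $n^2$ moves. With probability tending to 1, all of them satisfy $|\langle\mathbf G,\mathbf F_1\rangle|\le3\sqrt{\ln n}\cdot16L/\sqrt m$. Also $\|\mathbf F\|_2\le\sqrt2\,s+16L/\sqrt m$.

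Choose $x$ to maximize $Z_{x\varphi(x)}$, and then an unoccupied $b$ to minimize $Z_{xb}$. Each is an extreme of $K/2$ independent standard normals, so $Z_{xa}-Z_{xb}=(2\sqrt2+o(1))\sqrt{\ln n}$ in probability. With probability tending to 1, uniformly in $\varphi$,

$$\Lambda\ge\big(2\sqrt2\,\kappa-\kappa^2-O(m^{-1/2})-o(1)\big)\ln n ,$$

which is positive if $m$ was chosen large enough.

Maximum likelihood over the trees $\mathbf T_\varphi$ thus succeeds with probability tending to 0. It maximizes the probability of success averaged over $\varphi$. So for any algorithm, some choice of $\varphi$ for each $K$ gives the required sequence. □

The two constants differ by the factor $(2+\sqrt2)/(2\sqrt2)<1.21$. UPGMA is much further from this threshold. Multiply the matrix $\mathbf D'$ of (4), with $p=2$, by $L$, so that $\rho_2\ge L$. UPGMA can succeed only if $\delta_{ij}$ is at least the mean dissimilarity between $i$ and $C$. The difference between these two quantities is normal, with mean $2L/\sqrt{2n-4}$ and variance at least $\sigma^2$. The probability of success is therefore at most $1/2+o(1)$ whenever $L=o(\sigma\sqrt n)$.

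## 8 Discussion

For fully resolved ultrametric trees, we have established four things: (i) given a bound on the error, a penalized form of average linkage extends the $l^*$ theorem to a condition in which each edge is weighted by the sizes of the clusters below it; (ii) without such a bound, the best relative radius valid for all $n$ in a finite $p$-norm is $2^{1/p-1}$, and it is attained in polynomial time; (iii) no method keeps a constant relative radius in both the $\infty$-norm and a finite $p$-norm; (iv) under Gaussian errors of known variance, the penalized algorithm needs a value of $\rho_2$ that is optimal up to a factor $1.21$.

These results put the contrast between agglomeration and least squares in a different light. Each is optimal in one norm and, for that reason, poor in the other. The choice between them should depend on whether the errors are uniformly small or small in total. In the second case the optimal guarantee does not require solving an NP-hard problem. The algorithm of Theorem 3(b) has a running time of high degree, but that of Theorem 3(a) comes within any fixed fraction of the same radius in nearly quadratic time.

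Several questions remain open. We have not found the exact Gaussian constant, which lies between $2\sqrt2$ and $2+\sqrt2$. Nor have we found the exact relative radius for a given $n$ when $1<p<\infty$. Our guarantees concern the whole tree, and an edge-by-edge version that allows unresolved vertices would be useful. Finally, it would be natural to look for the corresponding radius for additive trees.
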